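# $L_p$-Testing with a Small Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berman, Raskhodnikova and Yaroslavtsev gave an $L_1$-tester for the $c$-Lipschitz property of functions $f\colon[n]^d\to[0,1]$ that makes $O(d/\varepsilon)$ queries for every $c$. We ask how the complexity of this problem depends on $c$, and answer the question for constant $\varepsilon$, up to logarithmic factors.

The governing parameter is $\lambda=c(n-1)$. For $\lambda\le 1/8$, the query complexity is $1+\lambda^2d$ up to a factor polylogarithmic in $d$. This bound can be achieved nonadaptively, or with one-sided error, but in general not both: nonadaptive testing with one-sided error has complexity $\Theta(1+\lambda d)$. When $\lambda$ is a small multiple of $1/\sqrt d$, adaptivity reduces the complexity of testing with one-sided error from $\Theta(\sqrt d)$ to $\Theta(\log d)$. Our testers work directly with the $L_2$ distance and can be polynomially faster than any tester obtained by the standard reduction to $L_1$.

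## 1 Introduction

A function $f\colon[n]^d\to[0,1]$, where $n\ge2$, is *$c$-Lipschitz* if $|f(x)-f(y)|\le c\|x-y\|_1$ for all $x,y$. Jha and Raskhodnikova [14] proposed testing this property, with data privacy as one motivation. Berman, Raskhodnikova and Yaroslavtsev [2] studied it in the following model.

**Definition 1.1** ($L_p$-tester [2])**.** *A function $f$ is* $\varepsilon$-far *from a property in $L_p$ if $(\mathbb E|f-g|^p)^{1/p}\ge\varepsilon$ for every $g$ with the property, where the expectation is over a uniform point. An* $L_p$-tester *queries $f$, accepts with probability at least 2/3 when $f$ has the property, and rejects with probability at least 2/3 when $f$ is $\varepsilon$-far. It has* one-sided error *if it never rejects a function with the property. It is* nonadaptive *if its queries do not depend on earlier answers.*

The $L_1$-tester of [2] for the $c$-Lipschitz property is nonadaptive, has one-sided error, and makes $O(d/\varepsilon)$ queries regardless of $c$. The linear dependence on $d$ is shown there to be optimal by means of a lower bound from [14], in which $n=2$ and $c=1/2$.

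**Small Lipschitz constants.** Changing one coordinate changes a $c$-Lipschitz function by at most
$$\lambda=c(n-1).$$
We call $\lambda$ the *sensitivity*. The Laplace mechanism [8] releases $f(x)$ privately by adding noise proportional to $\lambda$. Since the range of $f$ is $[0,1]$, the output is accurate only when $\lambda\ll1$. The lower bound above says nothing about this case.

For Hamming distance, decreasing $c$ cannot make testing easier, because hard instances can be scaled down. Scaling shrinks $L_p$ distances, so that argument does not apply to them. Is a small Lipschitz constant easier to test, and if so, by how much?

**Previous work.** In Hamming distance, the Lipschitz property can be tested with $O(d\log n/\varepsilon)$ queries [5], improving on [14, 1]. Dixit [7] extended the $O(d/\varepsilon^p)$ bound of [2] for $L_p$ distance to product distributions and to other bounded-derivative properties. Lange, Linder, Raskhodnikova and Vasilyan [16] studied local filters and tolerant testers for functions with bounded range. Ferreira Pinto [11] gave an $L_2$-tester with $\sqrt d$ dependence on the dimension for a different problem, monotonicity of a function that is *promised* to be Lipschitz. We know of no earlier $o(d)$-query tester for the Lipschitz property itself.

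### 1.1 Our Results

Throughout, $\varepsilon\in(0,1)$, $\lambda\le1/2$, logarithms are binary, and
$$M=\frac{1+\lambda^2d}{\varepsilon^2},\qquad K=\lceil2\log(1/\lambda)\rceil .$$
All theorems concern the $c$-Lipschitz property of functions $f\colon[n]^d\to[0,1]$. We prove upper bounds for $L_2$ and lower bounds for $L_1$, so both hold for all $p\in[1,2]$. For $p>2$, replace $\varepsilon$ with $\varepsilon^{p/2}$ in the upper bounds [2, Fact 5.2]. Table 1.1 summarizes the results.

| Tester | $\lambda\le\varepsilon/(3\sqrt d)$ | $\varepsilon/(3\sqrt d)<\lambda\le1/8$ |
|---|---|---|
| nonadaptive, one-sided | $\Theta(1+\lambda d)$ | $\Theta(\lambda d)$ |
| adaptive, one-sided | $\Theta(\log(2+\lambda d))$ | $\Omega(\lambda^2d)$, $\ O(\lambda^2d\log^4d)$ |
| two-sided, adaptive or not | $\Theta(1)$ | $\Omega(\lambda^2d)$, $\ O(\lambda^2d\log^2d)$ |

Table 1.1: Query complexity for $p\in[1,2]$ and constant $\varepsilon\le1/100$. The bound of [2] is $O(d)$ in every entry.

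**General testers.** The complexity is quadratic in the sensitivity.

**Theorem 1.1.**

1. *There is a nonadaptive $L_2$-tester that makes $O(MK\log(MK))$ queries.*
2. *There is an adaptive $L_2$-tester with one-sided error that makes*
$$O\big(MK^2\cdot\min\{\log^2(MK),\ \varepsilon^{-2}\log^2(1/c)\}\big)$$
*queries.*
3. *If $\varepsilon\le1/100$ and $\lambda\le1/8$, every $L_1$-tester makes $\Omega(d\cdot\min\{1,\lambda^2/\varepsilon^2\})$ queries.*

In particular, on the hypercube, for small constant $\varepsilon$ and $1/\sqrt d\le c\le1/8$, the complexity is between $\Omega(c^2d)$ and $O(c^2d\log^4(1/c))$.

**Role of adaptivity.** For the type of tester designed in [2], the dependence on $\lambda$ is linear.

**Theorem 1.2.** *There is a nonadaptive $L_2$-tester with one-sided error that makes $O((1+\lambda d)/\varepsilon^2)$ queries. If $\varepsilon\le1/8$, every $L_1$-tester with one-sided error makes at least $\log\frac{\lambda d}{3\lambda+12\varepsilon}$ queries, and at least $\frac{\lambda d}{3\lambda+12\varepsilon}$ queries if it is nonadaptive.*

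When the sensitivity is very small, Lipschitz functions are nearly constant, and a tester with two-sided error can simply estimate the variance. A tester with one-sided error has to exhibit a violation. It can do so with logarithmically many queries, which gives an exponential gap between adaptive and nonadaptive testers.

**Theorem 1.3.** *Let $\lambda\le\varepsilon/(3\sqrt d)$. There is a nonadaptive $L_2$-tester that makes $O(1/\varepsilon^2)$ queries, and an adaptive $L_2$-tester with one-sided error that makes $O(1/\varepsilon^2+\log(2+\lambda d))$ queries.*

**Working directly with $L_2$.** The $L_2$-testers in [2] are $L_1$-testers run with parameter $\varepsilon^2$, and [2, Section 6] asks whether a direct approach can do better. For the Lipschitz property it can. Take $\lambda=d^{-1/2}$ and $\varepsilon=d^{-1/4}$. By Theorem 1.1, $L_2$-testing takes $O(\sqrt d\log^2d)$ queries, whereas $L_1$-testing with parameter $\varepsilon^2$ requires $\Omega(d)$.

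### 1.2 Techniques

Like path testers for monotonicity (see [15]), our testers compare points that differ in $k$ coordinates, for many scales $k$. A Lipschitz function changes by at most $\lambda k$ on such a pair, and typically by only $O(\lambda\sqrt k)$. So a single pair can be a proof of violation up to $k\approx1/\lambda$, and statistical evidence up to $k\approx1/\lambda^2$. The two complexities are the corresponding values of $d/k$.

Section 2 shows that a far function either has many violations on lines or has many atypical differences at some scale. Section 4 turns atypical differences into violations by a randomized bisection. Binary search has been used for a similar purpose in monotonicity testing [6]. Our search works with squares, and its analysis is an algorithmic form of Enflo's inequality [9]. We combine it with the method by which Gromov and Milman [13] derive exponential concentration from a Poincaré inequality.

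The general lower bound starts from set disjointness, as in [3, 14]. The usual simulation pays for every bit of a query answer and would lose a factor of $\log(1/\lambda)$. We avoid this loss by adding continuous noise to the players' inputs.

## 2 Bounding the $L_2$ Distance to the Lipschitz Property

**Notation.** Let $r=1/\lambda\ge2$ and $\rho(x,y)=\|x-y\|_1/(n-1)$. From now on we multiply the input by $r$, so that $f\colon[n]^d\to[0,r]$. The *gap* of a pair $(x,y)$ is $|f(x)-f(y)|$. The pair is *violated* if its gap exceeds $\rho(x,y)$, and $f$ is *Lipschitz* if no pair is violated. This is the property to be tested. Points that differ in $k$ coordinates satisfy $\rho(x,y)\le k$.

Norms and inner products of functions are taken with respect to the uniform probability measure. For a real function $f$ on a grid, let
$$D(f)=\min_{g\text{ Lipschitz}}\|f-g\|_2^2 .$$
To *clip* a function to an interval is to replace each value with the nearest point of the interval. Clipping increases no gap, so the minimizer $g$ takes values in any closed interval that contains the values of $f$. Thus the input is $\varepsilon$-far in $L_2$ iff $D(f)\ge\Delta^2$, where $\Delta=\varepsilon r$. Note that $M=(d+r^2)/\Delta^2$.

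In Sections 2–4 we assume that $d=2^h$ with $h\ge1$. This can be arranged by adding at most $d$ dummy coordinates, which does not change $D(f)$.

### 2.1 Dimension Reduction

For $B\subseteq[d]$, a *$B$-cell* is a subgrid obtained by fixing all coordinates outside $B$. Let $D_B(f)$ be the average of $D(f|_C)$ over all $B$-cells $C$.

The $L_1$ dimension reduction of [1, 2] loses a factor of 2, which we cannot afford to lose at every scale. We use a lossless version for $L_2$. Its proof adapts the gradient flow argument developed for monotonicity in [11, 10]. As in [1], the key point is that repairing some coordinates does not damage the others.

**Lemma 2.1.** *If $B_1,\dots,B_m$ partition $[d]$, then $D(f)\le\sum_iD_{B_i}(f)$.*

*Proof.* Let $P$ be the nearest-point projection onto the closed convex set of Lipschitz functions on a grid. We first show that $P$ preserves order. Let $f\le f'$, $g=Pf$, $g'=Pf'$ and $u=\max\{g-g',0\}$. The functions $g-u=\min\{g,g'\}$ and $g'+u=\max\{g,g'\}$ are Lipschitz. Hence $\langle f-g,-u\rangle\le0$ and $\langle f'-g',u\rangle\le0$. Adding these gives $\langle f'-f,u\rangle+\|u\|_2^2\le0$, so $u=0$. Since $P$ also commutes with adding constants, for all $f,f'$,
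$$\|Pf-Pf'\|_\infty\le\|f-f'\|_\infty. \tag{1}$$

Let $\mathcal L_i$ be the set of functions that are Lipschitz on every $B_i$-cell. The projection $P_i$ onto $\mathcal L_i$ applies $P$ to each such cell. We claim that $P_i$ maps $\mathcal L_j$ into itself. Let $j\ne i$ and $f\in\mathcal L_j$, and let $x,x'$ differ only in $B_j$. The restrictions of $f$ to the $B_i$-cells through $x$ and $x'$ differ pointwise by at most $\rho(x,x')$. By (1), so do their projections, which proves the claim.

Write $R_i=f-P_if$. Projections onto convex sets are nonexpansive, so
$$D_{B_j}(P_if)\le\|P_if-P_iP_jf\|_2^2\le\|f-P_jf\|_2^2=D_{B_j}(f).$$
The function $D_{B_j}$ is the squared distance to $\mathcal L_j$. It is therefore convex, with gradient $2R_j$, and $D_{B_j}(P_if)\ge D_{B_j}(f)-2\langle R_j,R_i\rangle$. It follows that $\langle R_i,R_j\rangle\ge0$. Setting $\Phi=\sum_iD_{B_i}=\sum_i\|R_i\|_2^2$ and $R=\sum_iR_i$, we get $\|R\|_2^2\ge\Phi$ at every function.

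The vector field $R$ is Lipschitz continuous, so $\dot f_t=-R(f_t)$ has a solution for all $t\ge0$ with $f_0=f$. Along it, $\dot\Phi=-2\|R\|_2^2\le-2\Phi$, so $\Phi\to0$. While $\Phi>0$,
$$\tfrac{d}{dt}\sqrt\Phi=-\|R\|_2^2/\sqrt\Phi\le-\|\dot f_t\|_2,$$
and the solution stops moving if $\Phi=0$. Thus the trajectory has length at most $\sqrt{\Phi(f)}$. Its limit lies in every $\mathcal L_i$ and hence is Lipschitz. □

### 2.2 Violated Pairs on a Line

The next lemma is a variant of [2, Lemma 4.5].

**Lemma 2.2.** *Let $f\colon[n]\to\mathbb R$ take values in an interval of length 2. If two independent uniform points form a violated pair with probability $\beta$, then $D(f)\le16\beta$.*

*Proof.* The score of a pair is its gap minus its distance. Greedily match violated pairs in order of decreasing score. Let $s(x)\le2$ be the score of the matched pair containing $x$, or 0 if $x$ is unmatched. Every pair $(x,y)$ has score at most $s(x)+s(y)$. Therefore the Lipschitz function $g(x)=\min_y\{f(y)+s(y)+\rho(x,y)\}$ satisfies $|f-g|\le s$, and $D(f)\le2\,\mathbb E[s]$.

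Let $(x,y)$ be matched. By the triangle inequality, every $z$ with $\rho(x,z)<s(x)/2$ forms a violated pair with $x$ or with $y$. There are at least $s(x)(n-1)/2\ge(s(x)+s(y))n/8$ such points $z$. Summing over the matching gives $\beta n^2\ge\frac n8\sum_xs(x)$, that is, $\mathbb E[s]\le8\beta$. □

### 2.3 Combining the Scales

**Definition 2.1** (Levels)**.** *For $0\le j\le h$, partition $[d]$ into consecutive* level-$j$ blocks *of size $2^j$. A* level-$j$ cell *is a $B$-cell for such a block $B$. A* level-$j$ pair *is a level-$j$ cell together with two of its points. In a random level-$j$ pair, the cell is uniform, and the two points are independent and uniform in it.*

Let $\beta_j$ be the probability that a random level-$j$ pair is violated. For every cell $C$, fix a median $\mu_C$ of $f|_C$. Given thresholds $1=\tau_0\le\tau_1\le\dots\le\tau_h$, define
$$\pi_j=\Pr\big[\,|f(x)-\mu_C|>\tau_j\,\big],$$
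where $C$ is a uniform level-$j$ cell and $x$ is uniform in $C$. The value at an independent point of $C$ lies weakly on either given side of $\mu_C$ with probability at least 1/2. Hence
$$\Pr[\text{a random level-}j\text{ pair has gap}>\tau_j]\ge\pi_j/2. \tag{2}$$
In particular, $\pi_0\le2\beta_0$.

**Lemma 2.3.** *For every $f\colon[n]^d\to[0,r]$,*
$$D(f)\le4r^2\pi_h+16d\beta_0+32d\sum_{j=1}^h\frac{\tau_j^2}{2^j}(\pi_j+\pi_{j-1}).$$

*Proof.* We use the following claim.

**Claim 2.4.** *If each of two functions $u,v$ on a grid takes values in some interval of length $b$, then $D(u)\le D(v)+4b^2\Pr[u\ne v]$.*

*Proof.* If $u$ and $v$ agree nowhere, use $D(u)\le b^2$. Otherwise, the values of $u$, $v$ and the Lipschitz function $g$ closest to $v$ lie in one interval of length $2b$. So $(u-g)^2\le4b^2$ wherever $u\neq v$. □

For a level-$j$ cell $C$, let $f_C$ be $f|_C$ clipped to $[\mu_C-\tau_j,\mu_C+\tau_j]$. Let $Z_j$ be the average of $D(f_C)$ over these cells. Then $Z_0\le16\beta_0$ by Lemma 2.2, and $D(f)\le Z_h+4r^2\pi_h$ by Claim 2.4.

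For $j\ge1$, let $C'$ be a uniform level-$(j-1)$ cell inside $C$. Lemma 2.1, applied to the two halves of the block of $C$, gives $D(f_C)\le2\,\mathbb E_{C'}D(f_C|_{C'})$. The functions $f_C|_{C'}$ and $f_{C'}$ agree wherever neither was clipped. By Claim 2.4 with $b=2\tau_j$,
$$Z_j\le2Z_{j-1}+32\tau_j^2(\pi_j+\pi_{j-1}).$$
Divide by $2^j$ and sum over $j$. □

Let $J=\min\{h,K\}$.

**Corollary 2.5.** *Let $\ell\ge1$ and $\tau_j=\ell\,2^{j/2}$ for $j\ge1$. Then*
$$D(f)\le80\ell^2(d+r^2)\Big(\beta_0+\sum_{j=1}^J\pi_j\Big).$$

*Proof.* For $j>K$ we have $\tau_j\ge r$, so $\pi_j=0$. Substitute this and $\pi_0\le2\beta_0$ into Lemma 2.3. □

## 3 Nonadaptive Testers

### 3.1 Tester with One-Sided Error

*Proof of the upper bound in Theorem 1.2.* Set $\tau_j=2^j$. A level-$j$ pair with gap greater than $2^j$ is violated, so $\pi_j\le2\beta_j$ by (2). Also, $\pi_j=0$ if $2^j\ge r$. Lemma 2.3 gives
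$$D(f)\le8r^2\beta_h+208d\sum_{j\le h:\ 2^j<r}2^j\beta_j .$$
The coefficients on the right sum to at most $8r^2+416rd$.

The tester picks a level $j$ with probability proportional to the total coefficient of $\beta_j$. It queries a random level-$j$ pair and rejects if the pair is violated. An $\varepsilon$-far function is rejected with probability at least
$$\frac{\Delta^2}{8r^2+416rd}=\frac{\varepsilon^2}{8+416\lambda d},$$
so $O((1+\lambda d)/\varepsilon^2)$ independent repetitions suffice. □

### 3.2 Tester with Two-Sided Error

*Proof of Theorem 1.1(1).* Use the thresholds of Corollary 2.5, with $\ell^2$ a sufficiently large constant times $\log(MK)$. For each $j=0,\dots,J$, query $N=\lceil320\ell^2M\rceil$ random level-$j$ pairs. Reject if some level-0 pair is violated or some level-$j$ pair has gap greater than $\tau_j$. This takes $O(MK\log(MK))$ queries.

Suppose $f$ is $\varepsilon$-far. By Corollary 2.5 and (2), the probabilities that one pair causes rejection, summed over the levels, total at least $1/(160\ell^2M)$. So the tester accepts with probability at most $e^{-2}$.

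Suppose $f$ is Lipschitz. In a fixed level-$j$ cell, $f(x)-f(y)$ is a mean-zero function of $2^{j+1}$ independent coordinates, each of which can change it by at most 1. By McDiarmid's inequality [18], for $j\ge1$ the gap exceeds $\tau_j$ with probability at most $2e^{-\ell^2}$. So the tester rejects with probability at most $2KNe^{-\ell^2}\le1/3$. □

## 4 Adaptive Testers with One-Sided Error

### 4.1 Descent Through Squares

Consider a level-$j$ pair $\omega=(x,y)$ with $j\ge1$. Write $x=(x',x'')$ and $y=(y',y'')$ according to the two halves of its block, omitting the fixed coordinates. Let $u=(x',y'')$ and $v=(y',x'')$. These four points form the *square* of $\omega$. Its *diagonals* are $\omega$ and $\omega^*=(u,v)$. Its *sides* are the level-$(j-1)$ pairs $(x,v)$, $(u,y)$, $(x,u)$ and $(v,y)$.

Given a function $F$, let $W(x,y)=(F(x)-F(y))^2$ be the *weight* of a pair. The total weight of the sides exceeds that of the diagonals by $(F(x)+F(y)-F(u)-F(v))^2$. Hence
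$$W(\omega)+W(\omega^*)\le\sum_{\text{sides }s}W(s). \tag{3}$$

> **Algorithm 1:** Descent.
>
> **input:** oracle access to $F$; a level-$j$ pair $\omega$ of positive weight; a level $i\le j$.
>
> 1. **repeat** $j-i$ times: evaluate $F$ on the square of $\omega$, and replace $\omega$ with one of the four sides, chosen with probability proportional to its weight.
> 2. **return** $\omega$.

The next lemma shows that the descent cannot concentrate on pairs of small total weight. We write $\mathbb E_j$ for expectation over a random level-$j$ pair.

**Lemma 4.1.** *Let $\mathcal G$ be a set of level-$i$ pairs that is closed under swapping the two points. Let $\phi(\omega)$ be the probability that the descent from $\omega$ to level $i$ ends in $\mathcal G$, and set $\phi(\omega)=0$ if $W(\omega)=0$. Then*
$$\mathbb E_j[W\phi]\le2^{j-i}\,\mathbb E_i[W\mathbf 1_{\mathcal G}].$$

*Proof.* The case $j=i$ is immediate. For $j>i$, the pairs $\omega$ and $\omega^*$ have the same sides up to the order of points. If some side has positive weight, (3) gives
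$$W(\omega)\phi(\omega)+W(\omega^*)\phi(\omega^*)=\big(W(\omega)+W(\omega^*)\big)\frac{\sum_sW(s)\phi(s)}{\sum_sW(s)}\le\sum_sW(s)\phi(s).$$
Otherwise, the first and last expressions are both 0.

If $\omega$ is a random level-$j$ pair, then so is $\omega^*$, and a uniformly chosen side is a random level-$(j-1)$ pair. Taking expectations gives $2\,\mathbb E_j[W\phi]\le4\,\mathbb E_{j-1}[W\phi]$. The lemma follows by induction. □

### 4.2 Optimal Tester for Small Sensitivity

*Proof of Theorem 1.3.* After padding $d$ to a power of 2, the hypothesis gives $\Delta^2\ge4d$. Take $F=f$. Query $\lceil1/\varepsilon^2\rceil$ random level-$h$ pairs and *keep* each pair $\omega$ with probability $W(\omega)/r^2$. Overall, each pair is kept with probability $2\operatorname{Var}[f]/r^2$.

If $f$ is Lipschitz, then $\operatorname{Var}[f]\le d/4\le\Delta^2/16$ by the Efron–Stein inequality, so some pair is kept with probability at most 1/4. If $f$ is $\varepsilon$-far, then $\operatorname{Var}[f]\ge D(f)\ge\Delta^2$, so some pair is kept with probability at least $1-e^{-2}$. The nonadaptive tester rejects iff some pair is kept.

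The adaptive tester descends from the first kept pair to the largest level $i\le h$ with $2^id\le\Delta^2/4$. It rejects only if the resulting pair is violated. Either $i=h$ or $2^{h-i}<8(\lambda d/\varepsilon)^2$, which gives the stated query complexity.

Suppose $f$ is $\varepsilon$-far and some pair is kept. The first kept pair has density $W/\mathbb E_h[W]$ relative to a random level-$h$ pair. Let $\mathcal G$ consist of the level-$i$ pairs that are not violated. Each has weight at most $4^i$. By Lemma 4.1, the descent ends in $\mathcal G$ with probability at most
$$\frac{2^{h-i}\,4^i}{2\Delta^2}=\frac{2^id}{2\Delta^2}\le\frac18 .$$
Thus the tester rejects with probability at least $\frac78(1-e^{-2})>\frac23$. □

### 4.3 Tester for Arbitrary Sensitivity

In general, the large gaps supplied by Corollary 2.5 are rare, and their total weight can be much smaller than that of the pairs that are not violated. We therefore clip $f$ to a window just below the observed value before descending. Pairs whose values lie below the window then have weight 0.

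> **Algorithm 2:** Trial at level $j$.
>
> **input:** a level $j$; oracle access to $f\colon[n]^d\to[0,r]$.
>
> 1. Query a random level-$j$ pair $(x,y)$. If $j=0$, **reject** if the pair is violated and stop otherwise.
> 2. Set $w=4\cdot2^{j/2}$. **For each** $g\in\{f,-f\}$:
>    - Let $t$ be the largest integer multiple of $w$ that is less than $g(x)$.
>    - If $g(y)\le t-w$, descend from $(x,y)$ to level 0, with $F$ equal to $g$ clipped to $[t-w,t]$. **Reject** if $f$ violates the resulting pair.

Let $\sigma_j$ be the probability that this trial rejects. In particular, $\sigma_0=\beta_0$.

**Lemma 4.2.** *Let $a\ge0$ be an integer, $j\ge1$, and $\tau_j=4(a+1)2^{j/2}$. Then $\pi_j\le6\sigma_j+4^{-a}$.*

*Proof.* Condition on the cell $C$ of the sampled pair, and work inside $C$. Let $p$ be the conditional probability of rejection, and let $S(t)=\Pr_{x\in C}[f(x)>t]$. Let $\mathcal G$ be the set of level-0 pairs not violated by $f$. Write $W_t$ for the weight defined by $f$ clipped to $[t-w,t]$.

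Fix a multiple $t_0$ of $w$ with $t_0-w\ge\mu_C$. The event that $f(x)>t_0$ and $f(y)\le\mu_C$ has probability at least $S(t_0)/2$. On this event, the descent for $g=f$ is run with some $t\ge t_0$, and $W_t(x,y)=w^2$. By Lemma 4.1, the probability that the event occurs and this descent ends in $\mathcal G$ is at most
$$\sum_{t\ge t_0}\frac{2^j}{w^2}\,\mathbb E_0[W_t\mathbf 1_{\mathcal G}]=\frac1{16}\,\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_{t\ge t_0}W_t\Big],$$
where $t$ ranges over multiples of $w$.

The windows $[t-w,t]$ have disjoint interiors, so the clipped gaps of a pair sum to at most its gap under $f$. For a pair in $\mathcal G$, that gap is at most 1, and hence $\sum_{t\ge t_0}W_t\le1$. Moreover, this sum is 0 unless one of the two points has value greater than $t_0-w$. The displayed quantity is therefore at most $S(t_0-w)/8$. We conclude that
$$S(t_0)\le2p+\tfrac14S(t_0-w).$$

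Apply this $a$ times, starting from the multiple of $w$ in $[\mu_C,\mu_C+w)$, where $S\le1/2$. We get $S(\mu_C+(a+1)w)\le3p+4^{-a}/2$. The same argument for $-f$ bounds the lower tail. Add the two bounds and average over $C$. □

Let $\sigma(f)=\sum_{j=0}^J\sigma_j$. Lemma 4.2 and Corollary 2.5 show that for every integer $a\ge0$,
$$D(f)\le1280(a+1)^2(d+r^2)\big(6\sigma(f)+K4^{-a}\big). \tag{4}$$
Let $\bar\sigma$ be the average of $\sigma(f)$ over all orderings of the coordinates. The following lemma is proved in Section 4.4.

**Lemma 4.3.** *If $f$ is $\varepsilon$-far, then $\bar\sigma=\Omega\big(\varepsilon^2/(M\log^2(1/c))\big)$.*

*Proof of Theorem 1.1(2).* The tester runs $N$ trials at each level $j=0,\dots,J$, each with a fresh random ordering of the coordinates. It accepts if no trial rejects. It has one-sided error, makes $O(NK^2)$ queries, and accepts with probability at most $e^{-N\bar\sigma}$.

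Suppose $f$ is $\varepsilon$-far, so that $D(f)\ge(d+r^2)/M$. Choose $a=O(\log(MK))$ with $1280(a+1)^2K4^{-a}\le1/(2M)$. Then (4), applied to every ordering, gives $\bar\sigma=\Omega(1/(M\log^2(MK)))$. Together with Lemma 4.3, this shows that
$$N=O\big(M\cdot\min\{\log^2(MK),\ \varepsilon^{-2}\log^2(1/c)\}\big)$$
suffices. □

### 4.4 Removing the Dimension from the Logarithm

We smooth $f$ at a scale of about $\Delta^2$ coordinates. After smoothing, a cell with very few violations contributes only quadratically to the distance, so (4) can be used with a smaller $a$.

*Proof of Lemma 4.3.* First suppose $\Delta^2<8$, so that $M\ge d/8$. Lemma 2.1 for singletons, Claim 2.4 and Lemma 2.2 give $D(f)\le d(16\beta_0+4r^2\pi_0)\le12r^2d\beta_0$. Hence $\bar\sigma\ge\beta_0\ge\varepsilon^2/(96M)$.

Now suppose $\Delta^2\ge8$. Let $k\ge2$ be the largest power of 2 not exceeding $\min\{d,\Delta^2/4\}$. Then $k\le r^2$ and $d/k\le8M$. Order the coordinates at random, and let $C$ be a uniform cell of level $\log k\le J$. Its block $T$ is a uniform $k$-subset of $[d]$, and $\mathbb E[\sigma(f|_C)]\le\bar\sigma$.

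For $i\in T$, define $f_{C,i}\colon[n]\to\mathbb R$ by $f_{C,i}(z)=\mathbb E_{x\in C}[f(x)\mid x_i=z]$. Let $\Lambda(C)=\sum_{i\in T}D(f_{C,i})$.

**Claim 4.4.** $D(f)\le k+4\,\mathbb E[D(f|_C)]+\frac{2d}k\,\mathbb E[\Lambda(C)]$.

*Proof.* Let $A_S$ be the operator that averages over the coordinates in $S$. Let $\tilde f=\mathbb E_S[A_Sf]$, where $S$ is a uniform $(k-1)$-subset of $[d]$. A Lipschitz function on $C$ has variance at most $k/4$, so
$$\|f-\tilde f\|_2^2\le\mathbb E_S\|f-A_Sf\|_2^2\le\mathbb E_T\|f-A_Tf\|_2^2=\mathbb E\operatorname{Var}[f|_C]\le2\,\mathbb E[D(f|_C)]+\frac k2 .$$
By Lemma 2.1 and the convexity of $D_{\{i\}}$,
$$D(\tilde f)\le\mathbb E_S\sum_{i\notin S}D_{\{i\}}(A_Sf)=\frac{d-k+1}k\,\mathbb E[\Lambda(C)].$$
Here the terms with $i\in S$ vanish, and the equality follows by setting $T=S\cup\{i\}$. Finally, $D(f)\le2\|f-\tilde f\|_2^2+2D(\tilde f)$. □

**Claim 4.5.** $\Lambda(C)\le\min\big\{D(f|_C),\ (rn^2k\,\sigma(f|_C))^2\big\}$.

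*Proof.* Write $f|_C=g+u$, where $g$ is the closest Lipschitz function. Averages of Lipschitz functions are Lipschitz, so $D(f_{C,i})\le\operatorname{Var}[\mathbb E[u\mid x_i]]$. The functions $\mathbb E[u\mid x_i]-\mathbb E[u]$ are projections of $u$ onto mutually orthogonal subspaces. Hence $\Lambda(C)\le\|u\|_2^2=D(f|_C)$.

Next, let $\eta_i$ be the fraction of lines of $C$ in direction $i$ on which $f$ is not Lipschitz. Replacing $f$ with 0 on these lines makes $f_{C,i}$ Lipschitz and changes each of its values by at most $r\eta_i$. So $\Lambda(C)\le(r\sum_i\eta_i)^2$. Each such line contains a violated pair, so $\sigma(f|_C)\ge\sum_i\eta_i/(kn^2)$. □

Put $\Gamma=2560(a+1)^2$ and $\theta=K4^{-a}$. Since $nr\le2/c$, we can choose $a=O(\log(1/c))$ with $\Gamma\theta\le(nr)^{-4}$. Inequality (4) for $f|_C$ gives
$$D(f|_C)\le\Gamma r^2\big(6\sigma(f|_C)+\theta\big).$$
It follows that $\Lambda(C)\le7\Gamma r^2\sigma(f|_C)$ for every $C$. If $\sigma(f|_C)\ge\theta$, use the first bound in Claim 4.5. Otherwise, use the second bound and $n^4k^2\theta\le1$.

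Substitute these estimates into Claim 4.4. Since $k\le\Delta^2/4$ and $4\Gamma r^2\theta\le1\le\Delta^2/4$, we obtain
$$\Delta^2/2\le(24+14d/k)\,\Gamma r^2\bar\sigma=O(M\Gamma r^2\bar\sigma).$$
As $\Delta=\varepsilon r$, the lemma follows. □

## 5 Lower Bounds

We keep the scaling of Section 2, but $d$ is now arbitrary. A function $f\colon[n]^d\to[0,r]$ is $\varepsilon$-far in $L_1$ if $\mathbb E|f-g|\ge\varepsilon r$ for every Lipschitz $g$.

### 5.1 A Lower Bound for Testers with One-Sided Error

We use a spanning forest argument, as Fischer et al. [12] do for monotonicity.

*Proof of the lower bounds in Theorem 1.2.* Suppose $f$ violates no pair in the queried set $Q$. Then $f$ agrees on $Q$ with the Lipschitz function $\min\{r,\min_{y\in Q}(f(y)+\rho(x,y))\}$. So a tester with one-sided error can reject only after finding a violated pair.

Let $s=1+4\varepsilon r\le r$. For $i\in[d]$ and an integer $b\in[n/4,3n/4]$, define $f_{i,b}(x)=s\cdot\mathbf 1[x_i>b]$. There are at least $d(n-1)/2$ such *hard* functions. Every line in direction $i$ contains at least $n/4$ disjoint pairs with gap $s$ and distance at most 1. Hence $\mathbb E|f_{i,b}-g|\ge(s-1)/4=\varepsilon r$ for every Lipschitz $g$.

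Given a set $Q$, join its points at distance less than $s$, and take a spanning forest of this graph. If a hard function violates a pair in $Q$, then that pair is joined, so the function takes different values at the ends of some forest edge. A given edge $(x,y)$ has this property for at most $\|x-y\|_1<s(n-1)$ hard functions. Thus $Q$ contains a violated pair for at most a $2s|Q|/d$ fraction of the hard functions. For this fraction to reach 2/3, we need
$$|Q|\ge\frac d{3s}=\frac{\lambda d}{3\lambda+12\varepsilon}.$$

Fix the coins of a $q$-query tester so that it finds a violated pair for at least 2/3 of the hard functions. Let $Q$ contain every point that it queries on some hard function. If the tester is nonadaptive, then $|Q|\le q$. In general, $|Q|<2^q$, because every answer is 0 or $s$. □

### 5.2 A Lower Bound for All Testers

Let $\varepsilon\le1/100$ and $r\ge8$. Set $t=\lceil12\varepsilon r\rceil$, so that $4t\le r$, and set $k=144t^2$. We prove a lower bound of $\Omega(d/k)$, which is the bound in Theorem 1.1(3). Far functions exist by Section 5.1, so at least one query is needed, and we may assume that $d/k$ is large.

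Let $m\le d/k$ be the largest integer congruent to 3 modulo 4. Choose disjoint sets $B_1,\dots,B_m\subseteq[d]$ of size $k$, and let $z_i(x)=\sum_{j\in B_i}x_j/(n-1)$. Let $\psi(v)$ be the distance from $v\in\mathbb R$ to $8t\mathbb Z$. This triangle wave has range $[0,4t]$, slopes $\pm1$, and breakpoints at the multiples of $4t$. For $\alpha\in\mathbb R^m$, define
$$f_\alpha(x)=\psi(\langle\alpha,z(x)\rangle).$$

**Lemma 5.1.** *If $\alpha\in[0,1]^m$, then $f_\alpha$ is Lipschitz. If $\alpha_i\in[3/2,2]$ for some $i$, then $f_\alpha$ is $\varepsilon$-far in $L_1$.*

*Proof.* The first statement is immediate. For the second, fix a $B_i$-cell, which is a copy of $[n]^k$. By [4], it can be partitioned into chains in which each step increases one coordinate by 1, and the number of chains is the largest number of points with the same coordinate sum. By [17], for $k\ne2$, a sum of $k$ independent uniform elements of $[n]$ takes each value with probability less than $\sqrt{6/(\pi(n^2-1)k)}\le2/(n\sqrt k)$. So there are at most $n^{k-1}/(6t)$ chains.

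Let $u=t(n-1)$. Cut each chain into runs of $3u$ consecutive points, leaving over fewer than $3u$ points per chain. The runs cover at least half of the cell. Split each run into $u$ triples $(x,x',x'')$ of points spaced $u$ steps apart, so that $\rho(x,x')=\rho(x',x'')=t$.

Along a triple, the argument of $\psi$ increases twice by $\alpha_it\le2t$. At least one of these two intervals has no breakpoint in its interior, and the corresponding pair has gap $\alpha_it\ge3t/2$. Hence, for every Lipschitz $g$, the sum of $|f_\alpha-g|$ over the triple is at least $t/2$. Therefore $\mathbb E|f_\alpha-g|\ge\frac12\cdot\frac13\cdot\frac t2\ge\varepsilon r$. □

For sets $X,Y\subseteq[m]$, let $v$ and $v'$ be independent and uniform in the cubes
$$V_X=\tfrac34\mathbf 1_X+[0,\tfrac18]^m\qquad\text{and}\qquad V_Y=\tfrac34\mathbf 1_Y+[0,\tfrac18]^m .$$
By Lemma 5.1, $f_{v+v'}$ is Lipschitz if $X\cap Y=\emptyset$ and is $\varepsilon$-far otherwise. We use Razborov's bound for disjointness.

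**Lemma 5.2** ([19, Main Lemma])**.** *There are constants $\gamma,\delta\in(0,1)$ for which the following holds for all large $m\equiv3\pmod4$. For $b\in\{0,1\}$, let $\nu_b$ be uniform over pairs of $\frac{m+1}4$-element subsets of $[m]$ whose intersection has size $b$. Then every rectangle $\mathcal R=\mathcal X\times\mathcal Y$ satisfies $\nu_1(\mathcal R)\ge\gamma\,\nu_0(\mathcal R)-2^{-\delta m}$.*

*Proof of Theorem 1.1(3).* Repeat the tester a constant number of times to reduce its error to $\gamma/4$. Let $q$ be the resulting number of queries. We may assume $q<m$. Fix the tester's coins. As usual, its decisions are measurable functions of the answers.

A query to $f_{v+v'}$ can be answered with one *measurement*, in which the tester chooses $u\in\mathbb R^m$ and learns both $\langle u,v\rangle$ and $\langle u,v'\rangle$. By orthogonalizing and padding, we may assume that there are exactly $q$ measurements and that their vectors are orthonormal. Let $\zeta=(y,y')\in\mathbb R^q\times\mathbb R^q$ be the transcript of answers. It determines the $q\times m$ matrix $U$ of measurement vectors.

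**The density of the transcript.** Continue the process to $m$ orthonormal measurements. The map from $(v,v')$ to all $2m$ answers preserves Lebesgue measure. Indeed, it is a composition of maps, each of which applies to the unrevealed coordinates an orthogonal transformation that depends only on the revealed ones. Integrating out the extra answers shows that $\zeta$ has density $p_X(\zeta)\,p'_Y(\zeta)$, where
$$p_X(\zeta)=8^m\operatorname{vol}_{m-q}\{v\in V_X: Uv=y\},$$
and $p'_Y$ is defined in the same way from $V_Y$ and $y'$.

By the Cauchy–Binet formula, some set $I$ of $q$ columns satisfies $|\det U_I|\ge\binom mq^{-1/2}$. Projecting $\{v:Uv=y\}$ onto the coordinates outside $I$ multiplies volumes by $|\det U_I|$, because complementary minors of an orthogonal matrix have equal absolute values. The projection of $V_X$ has volume $8^{q-m}$. Therefore
$$p_X(\zeta),\ p'_Y(\zeta)\le H:=8^q\binom mq^{1/2}.$$
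Also, $y$ and $y'$ lie in the ball of radius $\sqrt m$ in $\mathbb R^q$, whose volume is at most $G:=(2\pi em/q)^{q/2}$.

**Applying the rectangle bound.** For fixed $\zeta$,
$$p_X(\zeta)\,p'_Y(\zeta)=\int_0^H\!\!\int_0^H\mathbf 1[p_X(\zeta)>s]\,\mathbf 1[p'_Y(\zeta)>s']\,ds\,ds'.$$
As a function of $(X,Y)$, the integrand is the indicator of a rectangle. Lemma 5.2 gives
$$\mathbb E_{\nu_1}[p_Xp'_Y]\ge\gamma\,\mathbb E_{\nu_0}[p_Xp'_Y]-H^22^{-\delta m}.$$
Integrate over the accepting transcripts in the product of the two balls, and then average over the coins. The tester accepts with probability at most $\gamma/4$ under $\nu_1$ and at least $3/4$ under $\nu_0$. Thus $\gamma/4\ge3\gamma/4-G^2H^22^{-\delta m}$. Using $\binom mq\le(em/q)^q$, we get
$$\frac\gamma2\,2^{\delta m}\le G^2H^2\le\Big(\frac{55m}q\Big)^{2q}.$$
Since $x\log(55/x)\to0$ as $x\to0$, this forces $q=\Omega(m)=\Omega(d/k)$. □

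## 6 Open Problems

- (Logarithmic factors) The bounds in Theorem 1.1 do not match exactly. In particular, for constant $\varepsilon$, can a tester with two-sided error make $O(1)$ queries whenever $\lambda=O(1/\sqrt d)$, or must it pay for examining many scales?
- (Dependence on $\varepsilon$) Theorem 1.1 is tight in $\varepsilon$, up to logarithmic factors, when $d^{-1/2}\le\lambda\le\varepsilon\le1/100$. We have not determined the dependence on $\varepsilon$ for $\varepsilon<\lambda$, or in Theorem 1.2.
- (Other domains) Lemmas 2.1 and 4.1 extend to products of finite metric spaces with product distributions. How does the complexity behave when different coordinates have very different sensitivities?

## References

[1] P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. Testing Lipschitz functions on hypergrid domains. In *APPROX-RANDOM*, pages 387–398, 2012.

[2] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. In *STOC*, pages 164–173, 2014. Numbering follows the full version of July 2016.

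[3] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21(2):311–358, 2012.

[4] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde*, 23:191–193, 1951.

[5] D. Chakrabarty and C. Seshadhri. Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. In *STOC*, pages 419–428, 2013.

[6] D. Chakrabarty and C. Seshadhri. Adaptive Boolean monotonicity testing in total influence time. arXiv:1801.02816, 2018.

[7] K. Dixit. $L_p$-testers for bounded derivative properties on product distributions. arXiv:1404.5545, 2014.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[9] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8:103–105, 1969.

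[10] Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.

[11] R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. arXiv:2404.17882, 2024.

[12] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, pages 474–483, 2002.

[13] M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105(4):843–854, 1983.

[14] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 42(2):700–731, 2013.

[15] S. Khot, D. Minzer, and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.*, 47(6):2238–2276, 2018.

[16] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

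[17] L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. *Statist. Probab. Lett.*, 78(17):2992–2996, 2008.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[19] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106(2):385–390, 1992.
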